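# The Minimax Rate of Subspace Recovery from Heterogeneous Data for Every Noise Profile, Dimension and Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds at least two noisy copies of a vector $\mu_i\in\mathbb R^d$, and the task is to find the $k$-dimensional subspace containing these vectors. The noise may be non-spherical and may depend on the user and on the means. For Gaussian means, Duchi, Feldman, Hu and Talwar determined the optimal error under three conditions: the information is spread over many more than $k$ users, $d\ge(1+\Omega(1))k$, and the failure probability $\delta$ is a constant. We remove all three conditions. We give an explicit formula that equals the minimax error up to absolute constants for all $n\ge k$, all $d>k$, all $\delta\in(0,1/2)$, and all sample sizes and noise levels. A spectral estimator that does not depend on $\delta$ attains it. The lower bound uses only spherical Gaussian noise, and it can exceed the earlier lower bound by an unbounded factor. We also obtain a sharper guarantee for deterministic means that involves no condition number.

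## 1 Introduction

In federated learning, users often have different data distributions whose means share a low-dimensional subspace. We consider the model of Duchi, Feldman, Hu and Talwar [DFHT22] for learning this subspace. User $i$ contributes $m_i\ge2$ points $x_{ij}=\mu_i+z_{ij}$. The means are drawn independently from $N(0,\sigma^2UU^{\mathsf T})$, where the unknown matrix $U\in\mathbb R^{d\times k}$ has orthonormal columns. Given the means, the noise vectors are independent, centered and $\eta_i$-sub-Gaussian, and are otherwise arbitrary. The quality of user $i$ is measured by
$$\gamma_i=\frac{a_i^2}{1+a_i},\qquad a_i=\frac{\sigma^2m_i}{\eta_i^2},\tag{1}$$
and we order the users so that $\gamma_1\ge\dots\ge\gamma_n$.

Let $\theta$ be the maximum principal angle between an estimate and the true subspace, and let $\gamma_i'=\min\{\gamma_i,\gamma_k\}$. The main result of [DFHT22, Theorems 3.4 and 3.7] places the best bound on $\sin^2\theta$ that holds with probability $1-\delta$ between
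$$\Omega\left(\min\left\{1,\frac{d-k}{\sum_{i\ge k}\gamma_i}\right\}\right)\quad\text{and}\quad O\left(\frac{d+\log(1/\delta)}{\sum_i\gamma_i'}\right).\tag{2}$$
The upper bound assumes that, for a large constant $C_*$,
$$\sum_i\gamma_i'\ge C_*\big(k+\log(1/\delta)\big)\gamma_k.\tag{3}$$
The two bounds agree when (3) holds, $d\ge(1+\Omega(1))k$ and $\delta=\Theta(1)$.

Outside this regime the answer has a different form. Take $n=k$ and constant $\delta$. Our results show that the optimal squared error is of order $k(d-k)/\gamma_k$ when all users have the same quality, provided this is at most one. It falls to order $(d-k)/\gamma_k$ when the first $k-1$ users become noiseless. Neither expression in (2) distinguishes the two cases, since neither depends on $\gamma_1,\dots,\gamma_{k-1}$. Condition (3) can also fail with arbitrarily many users: if $\gamma_i\propto i^{-2}$, then $\sum_i\gamma_i'\le2k\gamma_k$ for every $n$.

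### 1.1 Our contributions

**The minimax rate.** For $s>0$, define
$$N(s)=\sum_{i=1}^n\frac{\gamma_is}{1+\gamma_is}-(k-1),\qquad \Psi(s)=\int_0^s\max\{N(u),0\}\,\frac{du}u.\tag{4}$$
Informally, $N(s)$ counts the users that are informative at squared error $s$, beyond the first $k-1$. For $n\ge k$, let $s_\delta$ be the unique solution of $\Psi(s_\delta)=2\log(1/\delta)$, and put
$$\nu_\delta=N(2s_\delta),\qquad \varepsilon_\delta^2=s_\delta\left(1+\frac{d-k}{\nu_\delta}\right).\tag{5}$$
Our main result (Theorems 3.4 and 3.7) is that the smallest bound on $\sin\theta$ that can be guaranteed with probability $1-\delta$ is
$$\Theta\big(\min\{1,\varepsilon_\delta\}\big).$$
The constants are absolute, and the statement holds for all $n\ge k$, $d>k$, $\delta\in(0,1/2)$, $m_i\ge2$ and $\sigma,\eta_i>0$. The upper bound allows arbitrary sub-Gaussian noise, while the lower bound uses spherical Gaussian noise. Non-isotropy therefore costs at most a constant factor in every regime.

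The table gives three examples, which are verified in Appendix A. Here $p=n-k+1$ and $L=\log(1/\delta)$, and each entry is to be truncated at one.

| Setting | Order of $\varepsilon_\delta^2$ | Lower bound in (2) |
|---|---|---|
| $\gamma_i=\gamma$, constant $\delta$ | $\dfrac{k}{p\gamma}+\dfrac{(d-k)n}{p^2\gamma}$ | $\dfrac{d-k}{p\gamma}$ |
| $n=k$, $\gamma_1,\dots,\gamma_{k-1}\to\infty$ | $\dfrac{d-k}{\delta^2\gamma_k}$ | $\dfrac{d-k}{\gamma_k}$ |
| $\gamma_i=\gamma/i^2$, $n\ge C(k+L)$ | $\dfrac{(k+L)(d+L)}{\gamma}$ | $\dfrac{k(d-k)}\gamma$ |

**Deterministic means.** Theorem 3.1 is, up to a constant, at least as strong as [DFHT22, Theorem 3.1] for every choice of means and weights. It removes the condition number of the means, and it replaces $d$ by the codimension $d-k$ plus an effective rank that is at most $k$.

**Non-Gaussian means.** The upper bound in (2) was proved for sub-Gaussian means with a well-conditioned covariance. Theorem 3.6 obtains it from a small-ball condition alone.

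As in [DFHT22], the optimal weights use the values of $\sigma$ and $\eta_i$. We do not treat the linear regression model of that paper.

### 1.2 Related Work

The closest work is [DFHT22]. From it we take the model, the quantities $\gamma_i$, and the use of products of distinct samples to cancel the noise covariance. Our estimator multiplies the averages of two halves of each user's data, as in Niu, Su, Xu and Yang [NSXY24]; see also [KSSKO20]. The bounds in [NSXY24] concern regression, and their upper and lower bounds differ by a condition number. Weights proportional to $\gamma_i$ were shown by Hong, Yang, Fessler and Balzano [HYFB18] to be asymptotically optimal for weighted PCA under spherical noise.

Bounds free of the condition number are known for noise with independent entries [CZ18, ZC23]. Cai, Chakraborty and Kpotufe [CCK26] recently proved such bounds in multitask learning. Their general lemma needs the average noise covariance to couple the subspace only weakly to its complement. Their minimax results assume equal sample sizes and are expressed through $d$ and the smallest signal eigenvalue.

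For equal $\gamma_i$, the factor $n/p^2$ in the table reflects the known size of the smallest singular value of a rectangular Gaussian matrix [RV09]. For unequal $\gamma_i$ we use conic integral geometry [ALMT14, MT14]. The sum in (4) is the familiar effective dimension from ridge regression. Updating an inverse one column at a time is a standard device in random matrix theory [BS10]. We also use the small-ball method [KM15], Assouad's method and the Bretagnolle–Huber inequality [Tsy09].

### 1.3 Paper Organization

Section 2 fixes notation. Section 3 states the upper and lower bounds and explains the main steps. The appendices contain the proofs.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $H^+$ for the pseudoinverse, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants. For $L\ge1$ we use the matrix norm
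$$\|F\|_{(L)}=\|F\|_F+\sqrt L\,\|F\|.$$

**Maximum principal angle.** For $k$-dimensional subspaces $\Gamma,\hat\Gamma$ with orthogonal projectors $P_\Gamma,P_{\hat\Gamma}$,
$$\sin\angle(\Gamma,\hat\Gamma)=\|P_\Gamma-P_{\hat\Gamma}\|=\max\{\|P_\Gamma v\|:v\perp\hat\Gamma,\ \|v\|=1\}.$$

**Sub-Gaussian vectors.** A random vector $z$ is $b$-sub-Gaussian if $\mathbb E e^{\langle u,z\rangle}\le e^{b^2\|u\|^2/2}$ for all $u$. This forces $\mathbb Ez=0$. For centered vectors it agrees with the moment definition in [DFHT22] up to an absolute factor in $b$. Our upper bounds allow such a factor.

## 3 Principal Component Analysis

Throughout, $\mu_1,\dots,\mu_n$ lie in a $k$-dimensional subspace $\Gamma\subset\mathbb R^d$, with $k<d$ and $k\le n$. Given all the means, the vectors $z_{ij}$ are independent and $O(\eta_i)$-sub-Gaussian.

Let $\bar x_i$ be the average of the first $\lfloor m_i/2\rfloor$ points of user $i$, and let $\bar x_i'$ be the average of the others. For weights $w_i\ge0$, the estimator $\hat\Gamma$ is the span of the top $k$ left singular vectors of
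$$A=\sum_{i=1}^nw_i\,\bar x_i(\bar x_i')^{\mathsf T}.\tag{6}$$
We write $\theta=\angle(\Gamma,\hat\Gamma)$.

### 3.1 Fixed User-Specific Means

Suppose the means are deterministic and $H=\sum_iw_i\mu_i\mu_i^{\mathsf T}$ has nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_k>0$. Define
$$v_i=\frac{w_i\eta_i^2}{m_i},\qquad \ell_i=w_i\mu_i^{\mathsf T}H^+\mu_i,\qquad J=\sum_iv_i^2(1-\ell_i),\qquad \Xi=H^+\Big(\sum_iv_iw_i\mu_i\mu_i^{\mathsf T}\Big)H^+.$$
The leverage scores $\ell_i$ lie in $[0,1]$ and sum to $k$.

**Theorem 3.1.** *Let $\delta\in(0,1/2)$ and $D=d-k+\sum_{j\le k}\lambda_k/\lambda_j+\log(1/\delta)$. With probability at least $1-\delta$,*
$$\sin\theta=O\left(\sqrt{\operatorname{tr}\Xi+D\|\Xi\|}+\frac{\sqrt{DJ}+D\max_iv_i}{\lambda_k}\right).\tag{7}$$

Write $\xi^2=\|\sum_iv_iw_i\mu_i\mu_i^{\mathsf T}\|$. The bound in [DFHT22, Theorem 3.1] is what results from (7) after the relaxations
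$$D\le d+\log(1/\delta),\qquad \operatorname{tr}\Xi\le k\|\Xi\|,\qquad \|\Xi\|\le\xi^2/\lambda_k^2,\qquad J\le\sum_iv_i^2.$$

**Corollary 3.2.** *If $v_i\le v$ for all $i$, then with probability at least $1-\delta$,*
$$\sin^2\theta=O\left(\frac D{\lambda_k}\Big(v+\frac J{\lambda_k}\Big)\right).$$

*Proof.* We have $\Xi\preceq vH^+$ and $\operatorname{tr}H^+\le D/\lambda_k$. The term $Dv/\lambda_k$ in (7) can be replaced by its square root because $\sin\theta\le1$. ∎

For example, let $w_i=1/n$, $\eta_i/\sqrt{m_i}\le t$ and $\sigma_j^2=\lambda_j$. Then
$$\sin\theta=O\left(\Big(\frac t{\sigma_k}+\frac{t^2}{\sigma_k^2}\sqrt{1-\frac kn}\Big)\sqrt{\frac Dn}\right),$$
whereas the first term in [DFHT22, Corollary 3.2] is $t\sigma_1/\sigma_k^2$.

Theorem 3.1 can be informative even when $\|A-H\|$ is much larger than $\lambda_k$, where a direct use of the Davis–Kahan theorem gives nothing. We instead compare $(A+\lambda_kI)^{-1}$ with $(H+\lambda_kI)^{-1}$. We add the noise of the two halves in turn and use the following lemma each time.

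**Lemma 3.3.** *Let $L\ge1$, and let $Z\in\mathbb R^{d\times n}$ have independent $1$-sub-Gaussian columns. Let $R\in\mathbb R^{n\times d}$, $F_1$ and $F_2$ be deterministic, with $\|R\|_{(L)}\le c$. With probability at least $1-e^{-5L}$, the matrix $I+RZ$ is invertible and*
$$\|F_1Z(I+RZ)^{-1}F_2\|_{(L)}\le C\|F_1\|_{(L)}\|F_2\|_{(L)}.$$

The lemma does not require $\|RZ\|<1$. It is proved in Appendix B, and Theorem 3.1 is proved in Appendix C.

### 3.2 Random User-Specific Means

We now take $w_i=\gamma_i/\sigma^2$, with no cap on the largest weights. By (1),
$$v_i=\frac{a_i}{1+a_i},\qquad\text{so}\qquad v_i^2\le\min\{1,\gamma_i\}.\tag{8}$$

**Theorem 3.4.** *Let the means be independent draws from $N(0,\sigma^2UU^{\mathsf T})$, where the columns of $U$ form an orthonormal basis of $\Gamma$. For every $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
$$\sin\theta\le C\varepsilon_\delta.$$

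Write $\mu_i=\sigma Ug_i$ with $g_i\sim N(0,I_k)$. To apply Corollary 3.2 we must control the smallest eigenvalue, the inverse trace and the leverage scores of $\sum_i\gamma_ig_ig_i^{\mathsf T}$. All three follow from the tail of a single scalar, and so does the lower bound.

It helps to include a multiple of the identity. For $\zeta\ge0$, let $N_\zeta(s)=N(s)+\zeta s$, and define $\Psi_\zeta$ from $N_\zeta$ as in (4).

**Lemma 3.5.** *Let $\gamma_1,\dots,\gamma_n>0$ and $\zeta\ge0$, where $n<k$ is allowed if $\zeta>0$. For independent $g_0,\dots,g_n\sim N(0,I_k)$, put*
$$Q=g_0^{\mathsf T}\Big(\sum_{i=1}^n\gamma_ig_ig_i^{\mathsf T}+\zeta I\Big)^{-1}g_0.$$
*There is an absolute constant $c_0\in(0,1)$ such that for all $s>0$:*

*(a) $\Pr[Q>2s]\le3e^{-\Psi_\zeta(s)/2}$.*

*(b) If $\delta\in(0,1/2)$ and $\Psi_\zeta(s)\le2\log(1/\delta)$, then $\Pr[Q>c_0s]\ge1.8\,\delta$.*

The two parts have the same constant in the exponent. This is needed because the optimal error can be polynomial in $1/\delta$. The lemma is proved in Appendix D, and Theorem 3.4 in Appendix E.

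Theorem 3.4 cannot hold for all sub-Gaussian means: if $n=k$ and each mean is zero with probability $1/2$, recovery is impossible at any noise level. For general means the same estimator has the following guarantee, proved in Appendix F.

**Theorem 3.6.** *Let $\delta\in(0,1/2)$. Suppose the means are independent and $\Pr[|\langle\mu_i,u\rangle|\ge\sigma/2]\ge q$ for every $i$ and every unit vector $u\in\Gamma$. Suppose also that $j_0=\lceil Cq^{-2}(k+\log(1/\delta))\rceil\le n$. With probability at least $1-\delta$,*
$$\sin^2\theta\le C_q\,\frac{d+\log(1/\delta)}{\sum_i\min\{\gamma_i,\gamma_{j_0}\}},$$
*where $C_q$ depends only on $q$.*

By the Paley–Zygmund inequality, the means considered in [DFHT22] satisfy the hypothesis with $q=\Omega(1)$. Under (3) with $C_*$ large, the denominator is at least $\sum_i\gamma_i'-j_0\gamma_k\ge\frac12\sum_i\gamma_i'$. This gives the upper bound in (2).

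### 3.3 Lower Bound

**Theorem 3.7.** *Draw $U$ from the Haar distribution on $d\times k$ matrices with orthonormal columns. Given $U$, draw all $\mu_i\sim N(0,\sigma^2UU^{\mathsf T})$ and $z_{ij}\sim N(0,\eta_i^2I)$ independently. Let $\delta\in(0,1/2)$. If a possibly randomized estimator satisfies $\Pr[\sin\theta\le t]\ge1-\delta$, then*
$$t\ge c\min\{1,\varepsilon_\delta\}.$$

Since $N(s)\le s\sum_{i\ge k}\gamma_i$, we always have
$$\varepsilon_\delta^2\ge\frac{2\log(1/\delta)+(d-k)/2}{\sum_{i\ge k}\gamma_i}.$$
Thus Theorem 3.7 contains the lower bound in (2).

In the proof we reveal the coordinates $g_i$ of the users with $\gamma_i\ge1$ and average over those of the other users. We then parametrize $U$ by Gram–Schmidt orthogonalization, processing directions from best observed to worst observed. With this order, moving a poorly observed direction leaves all better observed directions fixed. The failure probability is then bounded below by a tail probability from Lemma 3.5. Appendix G gives the details.

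## Appendix A. Basic Facts and Concentration Inequalities

Let $F$ be a fixed matrix, $z$ a $1$-sub-Gaussian vector, and $g$ an independent standard Gaussian vector. For $0\le\beta\le1/(4\|F\|^2)$, the argument of [HKZ12] gives
$$\mathbb Ee^{\beta\|Fz\|^2}=\mathbb Ee^{\sqrt{2\beta}\,g^{\mathsf T}Fz}\le\mathbb Ee^{\beta\|F^{\mathsf T}g\|^2}\le e^{2\beta\|F\|_F^2}.\tag{9}$$
In the other direction, for $y\ge0$,
$$\Pr\big[\|Fg\|^2\ge\tfrac12\|F\|_F^2\big]\ge\tfrac1{12},\qquad \Pr\big[\|Fg\|\ge y\|F\|\big]\ge e^{-y^2}/\sqrt2.\tag{10}$$
The first inequality is Paley–Zygmund. For the second, project onto a top singular vector and use $(y+u)^2/2\le y^2+u^2$ in the Gaussian tail integral.

**Lemma A.1.** *Let $z_1,\dots,z_n$ be independent and $1$-sub-Gaussian. Let $\xi_j=A_jz_j$, where the matrix $A_j$ is a function of $z_1,\dots,z_{j-1}$. Suppose that $\sum_j\|A_j\|_F^2\le v^2$ always holds.*

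*(a) If $\max_j\|A_j\|^2\le v^2/L$ always holds, then $\sum_j\|\xi_j\|^2\le42v^2$ with probability at least $1-e^{-10L}$.*

*(b) If $\sum_j\|A_j\|^2\le v^2/L$ always holds, then with probability at least $1-2e^{-10L}$ we have both the bound in (a) and $\|\sum_j\xi_j\|\le13v$.*

*Proof.* Applying (9) conditionally with $\beta=L/(4v^2)$ gives $\mathbb E\exp(\beta\sum_j\|\xi_j\|^2)\le e^{L/2}$. Markov's inequality proves (a).

For (b), let $M_i=\sum_{j\le i}\xi_j$. Let $\tau$ be the first $i$ with $\|M_i\|>13v$, or $n$ if there is none. The sum $\sum_{j\le\tau}\langle M_{j-1},\xi_j\rangle$ has conditionally sub-Gaussian terms whose squared constants total at most $169v^4/L$. It therefore exceeds $59v^2$ with probability at most $e^{-10L}$. Outside this event and the exceptional event of (a),
$$\|M_\tau\|^2=\sum_{j\le\tau}\|\xi_j\|^2+2\sum_{j\le\tau}\langle M_{j-1},\xi_j\rangle\le160v^2<(13v)^2.\qquad∎$$

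We next collect properties of (4). Since $N_\zeta$ is increasing, $\Psi_\zeta$ is convex in $\log s$. Hence
$$\Psi_\zeta(bs)\ge\Psi_\zeta(s)+N_\zeta(s)_+\log b\qquad(b,s>0).\tag{11}$$

**Lemma A.2.** *Let $s_*$ solve $N(s_*)=1/2$. Then $s_\delta>s_*$, so that $\nu_\delta\ge N(s_\delta)\ge1/2$. Moreover, $N(bs_\delta)\ge-2\nu_\delta/b$ for $0<b\le1$.*

*Proof.* Let $Y+k-1$ be a sum of independent Bernoulli variables with means $\gamma_is/(1+\gamma_is)$. Then $Y$ is an integer with mean $N(s)$ and variance $sN'(s)$. From $Y^2\ge Y$ we get $sN'\ge N(1-N)$. Thus $N/s\le2N'$ wherever $0\le N\le1/2$, and so $\Psi(s_*)\le1<2\log(1/\delta)$.

For the last claim, with $s=s_\delta$,
$$N(s)-N(bs)\le\sum_i\frac{\gamma_is}{(1+\gamma_is)(1+b\gamma_is)}\le\frac2b\sum_i\frac{\gamma_is}{(1+\gamma_is)(1+2\gamma_is)}=\frac2b\big(N(2s)-N(s)\big).\qquad∎$$

**The examples in Section 1.1.** In the first row, $N(s)=(p\gamma s-k+1)/(1+\gamma s)$. Lemma A.2 gives $p\gamma s_\delta\ge k-1/2$. Since $N(2k/(p\gamma))\ge1/2$, inequality (11) gives $p\gamma s_\delta\le2k\delta^{-4}$. For constant $\delta$ it follows that $s_\delta=\Theta(k/(p\gamma))$ and $\nu_\delta=\Theta(kp/n)$.

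In the second row, $\Psi(s)\to\log(1+\gamma_ks)$ and $\nu_\delta\in[1/2,1]$.

In the third row, put $x=\sqrt{\gamma s}$. Then $N(s)+k-1=\sum_{i\le n}x^2/(i^2+x^2)\le\pi x/2$, and so $\Psi(s)\le\pi x$. For $1/\pi\le x\le n$, both this sum and $N(2s)-N(s)$ are $\Theta(x)$. Lemma A.2 and (11) now give $\sqrt{\gamma s_\delta}=\Theta(k+L)$ and $\nu_\delta=\Theta(k+L)$.

## Appendix B. Proof of Lemma 3.3

We show that if $\|R\|_{(L)}\le10^{-6}$, then with probability at least $1-e^{-5L}$,
$$I+RZ\text{ is invertible and }\|(I+RZ)^{-1}R\|_{(L)}\le1.\tag{12}$$
This implies the lemma with $c=10^{-6}/3$ and $C=c^{-2}$. Indeed, rescale $F_1$ and $F_2$ to have norm $c$, and apply (12) to
$$\mathcal R=\begin{pmatrix}R&F_2\\F_1&0\end{pmatrix},\qquad\mathcal Z=\begin{pmatrix}Z&0\\0&0\end{pmatrix}.$$
The lower right block of $(I+\mathcal{RZ})^{-1}\mathcal R$ is $-F_1Z(I+RZ)^{-1}F_2$.

**The process.** Let $z_1,\dots,z_n$ be the columns of $Z$, and let $Z_i$ be $Z$ with the columns after the $i$-th set to zero. Put
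$$R_i=(I+RZ_i)^{-1}R,\qquad\rho_i^{\mathsf T}=e_i^{\mathsf T}R_{i-1},\qquad\alpha_i=\rho_i^{\mathsf T}z_i.$$
We have $I+RZ_i=(I+RZ_{i-1})(I+R_{i-1}z_ie_i^{\mathsf T})$. So the inverses exist as long as no $\alpha_i$ equals $-1$, and
$$R_i=R_{i-1}-\frac{R_{i-1}z_i\rho_i^{\mathsf T}}{1+\alpha_i}.$$

The rows $\rho_i^{\mathsf T}$ come from different matrices. To control them jointly, let $\tilde R_i$ be the matrix whose $j$-th row is the $j$-th row of $R_{\min\{i,j-1\}}$. The first $i$ rows of $\tilde R_{i-1}$ are then $\rho_1^{\mathsf T},\dots,\rho_i^{\mathsf T}$. Let $\Pi_i$ set the first $i$ coordinates to zero, and define
$$S_i=\begin{pmatrix}R_i\\\tilde R_i\end{pmatrix},\qquad B_i=\begin{pmatrix}R_{i-1}\\\Pi_iR_{i-1}\end{pmatrix},\qquad\text{so that}\qquad S_i=S_{i-1}-\frac{B_iz_i\rho_i^{\mathsf T}}{1+\alpha_i}.$$

Set $b=10^{-3}$. Let $\tau$ be the first $i$ at which $\sum_{j\le i}\alpha_j^2>1/4$ or $\|S_i\|_{(L)}>b$, with $\tau=\infty$ if there is none. If $\tau=\infty$, then (12) holds. Let $W$ be the matrix with rows $\rho_j^{\mathsf T}$ for $j\le\min\{\tau,n\}$. By the stopping rule,
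$$\|W\|_{(L)}\le b,\qquad\|B_j\|_{(L)}\le\sqrt2\,b\quad\text{for }j\le\min\{\tau,n\}.\tag{13}$$

Lemma A.1(a), applied with $A_j=\rho_j^{\mathsf T}\mathbf 1\{j\le\tau\}$, shows that $\sum_{j\le\min\{\tau,n\}}\alpha_j^2\le1/4$ except with probability $e^{-10L}$. It remains to bound the probability of
$$\mathcal A=\Big\{\tau\le n,\ \sum_{j\le\tau}\alpha_j^2\le1/4\Big\}.$$
On this event $S_\tau$ is defined and $\|S_\tau\|_{(L)}>b$.

**A Gaussian test vector.** Let $g$ be a standard Gaussian vector independent of $Z$. On $\mathcal A$, either $\|S_\tau\|_F>b/2$ or $\sqrt L\|S_\tau\|>b/2$. By (10),
$$\Pr\big[\mathcal A,\ \|S_\tau g\|\ge b/4\big]\ge e^{-3L}\Pr[\mathcal A].\tag{14}$$

We now bound the left side from above. By Lemma A.1(a) with one term, except with probability $2e^{-10L}$,
$$\|S_0g\|\le10^{-5}\qquad\text{and}\qquad\|Wg\|^2\le42b^2.$$
Next condition on $g$, and put $\xi_j=A_jz_j$ with
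$$A_j=\langle\rho_j,g\rangle\,B_j\,\mathbf 1\Big\{j\le\tau,\ \sum_{l\le j}\langle\rho_l,g\rangle^2\le42b^2\Big\}.$$
The matrix $A_j$ depends only on $z_1,\dots,z_{j-1}$. By (13), Lemma A.1(b) applies with $v=10b^2$. Thus on $\mathcal A$, outside events of total probability $4e^{-10L}$,
$$\|S_\tau g\|=\Big\|S_0g-\sum_{j\le\tau}\xi_j+\sum_{j\le\tau}\frac{\alpha_j}{1+\alpha_j}\xi_j\Big\|\le10^{-5}+13v+\sqrt{42}\,v<\frac b4.$$
The last sum was bounded by Cauchy–Schwarz, using $|\alpha_j|\le1/2$ and $\sum_{j\le\tau}\alpha_j^2\le1/4$.

With (14) this gives $\Pr[\mathcal A]\le4e^{-7L}$. Hence $\Pr[\tau\le n]\le5e^{-7L}\le e^{-5L}$. ∎

## Appendix C. Proof of Theorem 3.1

Multiplying all weights by a constant changes neither $\hat\Gamma$ nor (7), so assume $\lambda_k=1$. Let $\epsilon$ be the expression inside $O(\cdot)$ in (7). We may assume that $\epsilon$ is below a small absolute constant.

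Let $M,X,Y$ have columns $\sqrt{w_i}\mu_i$, $\sqrt{w_i}\bar x_i$, $\sqrt{w_i}\bar x_i'$. Then
$$H=MM^{\mathsf T},\qquad A=XY^{\mathsf T},\qquad X=M+Z\Omega,\qquad Y=M+Z'\Omega,$$
where $\Omega=C\operatorname{diag}(\sqrt{v_i})$ and all columns of $Z$ and $Z'$ are independent and $1$-sub-Gaussian. Define
$$G=(I+H)^{-1},\qquad R=\Omega M^{\mathsf T}G,\qquad K=\Omega(I-M^{\mathsf T}GM)\Omega.$$

**Deterministic estimates.** We claim that
$$\|G\|_{(D)}\le2\sqrt D,\qquad\|R\|_{(D)}=O(\epsilon),\qquad\sqrt D\,\|K\|_{(D)}=O(\epsilon).\tag{15}$$
The first bound follows from $\|G\|=1$ and $\|G\|_F^2=d-k+\sum_j(1+\lambda_j)^{-2}\le D$.

For the second, put $R_*=\Omega M^{\mathsf T}H^+$. Then $R_*^{\mathsf T}R_*=C^2\Xi$, so $\|R_*\|_{(D)}=O(\epsilon)$. Also $R=R_*HG$ and $\|HG\|\le1$.

For the third, let $P=I-M^{\mathsf T}H^+M$, an orthogonal projector with diagonal entries $1-\ell_i$. Since $H^+-G=H^+G$ on $\Gamma$, we have $K=\Omega P\Omega+R_*R^{\mathsf T}$. Now $\|\Omega P\Omega\|\le C^2\max_iv_i$, and
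$$\|\Omega P\Omega\|_F^2=C^4\sum_{i,j}v_iv_jP_{ij}^2\le C^4\sum_iv_i^2\sum_jP_{ij}^2=C^4J.$$
Finally, $\sqrt D\,\|R_*R^{\mathsf T}\|_{(D)}\le\sqrt D\,\|R_*\|\,\|R\|_{(D)}=O(\epsilon^2)$. This proves (15).

**The first half of the noise.** Let $\tilde Z=Z(I+RZ)^{-1}=(I+ZR)^{-1}Z$ and $G_1=(I+XM^{\mathsf T})^{-1}$. From $I+XM^{\mathsf T}=(I+ZR)G^{-1}$ we get
$$G_1=G-G\tilde ZR,\qquad G_1Z=G\tilde Z,\qquad G_1X\Omega=R^{\mathsf T}+G\tilde ZK.$$
Apply Lemma 3.3 with $L=D$ to $G\tilde ZR$ and to $G\tilde ZK$. By (15), with probability at least $1-2e^{-5D}$ the inverses exist and
$$\|G_1-G\|_{(D)}=O(\epsilon\sqrt D),\qquad\|R'\|_{(D)}=O(\epsilon),\qquad\text{where }R'=(G_1X\Omega)^{\mathsf T}.$$

**The second half.** Condition on such a $Z$, and let $G_2=(I+A)^{-1}$. From $I+A^{\mathsf T}=(I+Z'R')(G_1^{\mathsf T})^{-1}$ we get
$$G_2^{\mathsf T}=G_1^{\mathsf T}-G_1^{\mathsf T}Z'(I+R'Z')^{-1}R'.$$
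By Lemma 3.3, except with probability $e^{-5D}$, the inverse exists and $\|G_2-G_1\|_{(D)}=O(\epsilon\sqrt D)$. So with probability at least $1-3e^{-5D}\ge1-\delta$,
$$\beta:=\|G_2-G\|=O(\epsilon),$$
and in particular $\beta\le1/2$.

**From the inverse to the subspace.** We use $G_2A=AG_2=I-G_2$. If $u\perp\Gamma$, then $u^{\mathsf T}G=u^{\mathsf T}$. Hence $\|u^{\mathsf T}G_2A\|\le\beta\|u\|$ and $\|u^{\mathsf T}G_2\|\ge\|u\|/2$. Thus $\|y^{\mathsf T}A\|\le2\beta\|y\|$ for all $y$ in the $(d-k)$-dimensional space $G_2^{\mathsf T}\Gamma^\perp$. The $(k+1)$-th singular value of $A$ is therefore at most $2\beta$.

Consequently, every unit vector $y\perp\hat\Gamma$ satisfies
$$\|y^{\mathsf T}(I-G)\|\le\|y^{\mathsf T}AG_2\|+\beta\le4\beta.$$
The matrix $I-G$ vanishes on $\Gamma^\perp$ and has eigenvalues at least $1/2$ on $\Gamma$. Hence $\|P_\Gamma y\|\le8\beta$, and so $\sin\theta\le8\beta$. ∎

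## Appendix D. Proof of Lemma 3.5

It suffices to treat $\zeta=0$. For $\zeta>0$, replace $\zeta I$ by $m$ further Gaussian terms of weight $\zeta/m$ and let $m\to\infty$. The quadratic forms converge in distribution to $Q$, which has no atoms, and the corresponding functions $\Psi$ increase to $\Psi_\zeta$.

Define
$$\Phi(s)=\sum_i\log(1+\gamma_is)-(k-1)\log s+\text{const},$$
with the constant chosen so that $\inf\Phi=0$. Then $s\Phi'(s)=N(s)$. Hence $\Psi(s)=\sup_{u<s}(\Phi(s)-\Phi(u))$, and $\Psi=\Phi$ wherever $N\ge0$.

We use two published facts. Let $\mathcal C$ be a closed convex cone that is not a subspace. Its intrinsic volumes form the distribution of an integer-valued random variable $V$ with the following properties.

* *Steiner formula* [MT14, Proposition 4.6]. Let $y$ be standard Gaussian and $\Pi_{\mathcal C}$ the Euclidean projection onto $\mathcal C$. For $\kappa>0$, we have $\mathbb E\kappa^{-V/2}=\mathbb E\exp\big(\frac{1-\kappa}2\|\Pi_{\mathcal C}y\|^2\big)$.
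* *Crofton and Gauss–Bonnet formulas* [ALMT14, Section 5; SW08, Section 6.5]. A uniformly random subspace of codimension $k$ meets $\mathcal C\setminus\{0\}$ with probability $2\Pr[V\in\{k+1,k+3,\dots\}]$. It misses this set with probability $2\Pr[V\in\{k-1,k-3,\dots\}]$.

**Step 1: an elliptic cone.** Fix $x>0$, put $b_i=\gamma_ix$, and let
$$\mathcal C=\Big\{y\in\mathbb R^{n+1}:y_0\ge\Big(\sum_{i\ge1}y_i^2/b_i\Big)^{1/2}\Big\}.$$
We have $Q=\min\{\sum_{i\ge1}y_i^2/\gamma_i:\sum_{i\ge1}y_ig_i=g_0\}$. So $Q\le x$ exactly when the kernel of $[-g_0,g_1,\dots,g_n]$ meets $\mathcal C\setminus\{0\}$. This kernel is uniformly random of codimension $k$. Therefore
$$\Pr[Q>x]\le2\Pr[V\le k-1],\qquad\Pr[Q\le x]\le2\Pr[V\ge k+1].\tag{16}$$

For $\beta>0$ with $\beta\ne1$, let
$$q_\beta(y)=\frac{y_0^2}{1-\beta}+\sum_{i\ge1}\frac{b_iy_i^2}{b_i+\beta}.$$
We claim that $\|\Pi_{\mathcal C}y\|^2\le q_\beta(y)$ if $\beta<1$, and that $\|\Pi_{\mathcal C}y\|^2\ge q_\beta(y)$ if $\beta>1$. To see this, recall that
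$$\|\Pi_{\mathcal C}y\|^2=\max_{p\in\mathcal C}\big(2\langle y,p\rangle-\|p\|^2\big),$$
and add $\beta(p_0^2-\sum_{i\ge1}p_i^2/b_i)$ to the objective. The added term is nonnegative on $\mathcal C$. If $\beta<1$, the unconstrained maximum of the new objective is $q_\beta(y)$. If $\beta>1$, take $p_i=b_iy_i/(b_i+\beta)$ for $i\ge1$, and choose $p_0\ge0$ so that the added term vanishes. The claim then follows from $2y_0p_0+(\beta-1)p_0^2\ge y_0^2/(1-\beta)$.

For $1<\kappa<\beta$ or $\beta<\kappa<1$, the Steiner formula now gives
$$\mathbb E\kappa^{-V/2}\le\mathbb Ee^{(1-\kappa)q_\beta(y)/2}=\sqrt{\frac{\beta-1}{\beta-\kappa}}\ \prod_i\sqrt{\frac{\beta+b_i}{\beta+\kappa b_i}}.$$
With $\kappa=s/u$ and $x=\beta u$, this reads
$$\mathbb E\kappa^{(k-1-V)/2}\le\sqrt{\frac{\beta-1}{\beta-\kappa}}\ e^{(\Phi(u)-\Phi(s))/2}.\tag{17}$$

First take $u<s$ and $\beta=2\kappa$. By (16), (17) and Markov's inequality, $\Pr[Q>2s]\le2\sqrt2\,e^{(\Phi(u)-\Phi(s))/2}$. Optimizing over $u$ proves (a).

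Next take $s<u=s_*$ and $\beta=\kappa/2$. Since $N\le1/2$ on $[s,s_*]$, we have $\Phi(u)-\Phi(s)\le\frac12\log(1/\kappa)$. Hence
$$\Pr[Q\le s/2]\le2\kappa\sqrt{2/\kappa}\;\kappa^{-1/4}\le3\kappa^{1/4}.$$
So for an absolute constant $c_1\in(0,1)$,
$$\Pr[Q>c_1s_*]\ge0.9.\tag{18}$$

**Step 2: the density.** We show that the law of $Q$ has the form
$$h(s)\,e^{-\Phi(s)/2}\,\frac{ds}s\qquad\text{with }h\text{ nondecreasing}.\tag{19}$$
Let $\Delta=\operatorname{diag}(\gamma_i)$, and let $X\in\mathbb R^{n\times k}$ have rows $\sqrt{\gamma_i}\,g_i^{\mathsf T}$. Its columns are independent $N(0,\Delta)$ vectors. Write $X=[x,X']$, where $x$ is the first column.

In the integral over $g_0$, substitute $g_0=X^{\mathsf T}Xv$, so that $Q=\|Xv\|^2$. Pass to polar coordinates in $v$, and use the invariance of $X$ under right rotations to set $v=te_1$. For measurable $f\ge0$ this gives
$$\mathbb Ef(Q)\propto\int_0^\infty t^{k-1}\,\mathbb E\Big[f(t^2\|x\|^2)\,e^{-t^2\|x\|^4/2}\,e^{-t^2\|X'^{\mathsf T}x\|^2/2}\det(X^{\mathsf T}X)\Big]dt,\tag{20}$$
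with a constant depending only on $k$.

Fix $x$ and $t$, and put
$$s=t^2\|x\|^2,\qquad y=(I+s\Delta)^{1/2}x,\qquad\omega=1+t^2x^{\mathsf T}\Delta x=\|y\|^2/\|x\|^2.$$
The factor $e^{-t^2\|X'^{\mathsf T}x\|^2/2}$ has expectation $\omega^{-(k-1)/2}$. Tilting by it changes the covariance of each column of $X'$ to $\Delta'=(\Delta^{-1}+t^2xx^{\mathsf T})^{-1}$.

The determinant in (20) is $\|x\|^2$ times the Gram determinant of the columns of $X'$ projected onto $x^\perp$. By Cauchy–Binet, the expected Gram determinant of $j$ independent $N(0,\Sigma)$ vectors is $j!$ times the coefficient of $z^j$ in $\det(I+z\Sigma)$. So the tilted expectation of $\det(X^{\mathsf T}X)$ is $(k-1)!$ times the coefficient of $z^{k-1}$ in
$$\det(I+z\Delta')\;x^{\mathsf T}(I+z\Delta')^{-1}x.$$

Let $r_z=x^{\mathsf T}(\Delta^{-1}+zI)^{-1}x$. The rank-one update formulas give
$$\det(I+z\Delta')=\det(I+z\Delta)\frac{1+t^2r_z}\omega,\qquad x^{\mathsf T}(I+z\Delta')^{-1}x=\|x\|^2-\frac{zr_z}{1+t^2r_z}.$$
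Their product is
$$\omega^{-1}\det(I+z\Delta)\big(\|x\|^2+(s-z)r_z\big)=\omega^{-1}\sum_iy_i^2\prod_{j\ne i}(1+z\gamma_j).$$
The required coefficient is therefore $\omega^{-1}\psi(y)$, for a nonnegative quadratic form $\psi$ that does not depend on $s$.

Now change variables using $t^{k-1}dt=\frac12s^{k/2}\|x\|^{-k}\,ds/s$. The density of $Q$ with respect to $ds/s$ is proportional to
$$s^{k/2}\,\mathbb E\big[e^{-s\|x\|^2/2}\,\|x\|\,\|y\|^{-k-1}\psi(y)\big].$$
The factor $e^{-s\|x\|^2/2}$ has expectation $\prod_i(1+s\gamma_i)^{-1/2}$, and after tilting by it, $y\sim N(0,\Delta)$. Thus the law has the form (19) with
$$h(s)\propto\mathbb E_{y\sim N(0,\Delta)}\left[\Big(\sum_i\frac{s\,y_i^2}{1+s\gamma_i}\Big)^{1/2}\|y\|^{-k-1}\psi(y)\right],$$
which is nondecreasing in $s$.

**Step 3: proof of (b).** It suffices to take $s=s_\delta$. Since $\Phi\ge0$ everywhere and $N\ge1/2$ beyond $s_*$,
$$\int_{c_1s_*}^\infty e^{-\Phi(u)/2}\frac{du}u\le C_1:=\log(1/c_1)+4.$$
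Put $s'=e^{-2C_1}s_\delta$. If $s'<s_*$, then (18) gives $\Pr[Q>c_1s']\ge0.9\ge1.8\delta$. Otherwise $e^{-\Phi/2}\ge\delta$ on $[s',s_\delta]$. Since $h$ is nondecreasing,
$$\frac{\Pr[Q>s']}{\Pr[Q>c_1s_*]}\ge\frac{\int_{s'}^\infty e^{-\Phi(u)/2}\,du/u}{\int_{c_1s_*}^\infty e^{-\Phi(u)/2}\,du/u}\ge\frac{2C_1\delta}{C_1}=2\delta.$$
Together with (18), this proves (b) with $c_0=c_1e^{-2C_1}$. ∎

## Appendix E. Proof of Theorem 3.4

We may assume that $\varepsilon_\delta$, and hence $s_\delta$, is below a small absolute constant. Identify $H$ with the $k\times k$ matrix $\sum_i\gamma_ig_ig_i^{\mathsf T}$. Apply (10) to $F=H^{-1/2}$ conditionally on $H$, and compare with Lemma 3.5(a). For every $u>0$ this gives
$$\Pr[\operatorname{tr}H^{-1}>4u]\le36e^{-\Psi(u)/2},\qquad\mathbb Ee^{-2u\lambda_k}\le5e^{-\Psi(u)/2}.\tag{21}$$

**The spectrum.** Let $B\ge2$ be a large absolute constant, and put $t^2=4B\varepsilon_\delta^2$. By (11) at the point $2s_\delta$,
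$$e^{-\Psi(Bs_\delta)/2}\le\delta\,(B/2)^{-\nu_\delta/2}.$$
Use (21) with $u=Bs_\delta$, and recall that $\nu_\delta\ge1/2$. For $B$ large enough, each of
$$\Pr[\operatorname{tr}H^{-1}>4Bs_\delta],\qquad\Pr\Big[\lambda_k<\frac{\nu_\delta}{Bs_\delta}\Big]\le e^{2\nu_\delta}\,\mathbb Ee^{-2Bs_\delta\lambda_k},\qquad\mathbb Ee^{-t^2\lambda_k}$$
is at most $\delta/4$. In particular, with probability at least $1-\delta/2$,
$$\operatorname{tr}H^{-1}+\frac{d-k}{\lambda_k}\le t^2.\tag{22}$$

**The leverage scores.** We show that $J=O(\lambda_k)$ with probability at least $1-\delta/4$. Let $\mathcal H=\{i:\gamma_i\ge1\}$ and $\Lambda=\sum_{i\notin\mathcal H}\gamma_i$. Since $N(1/2)\ge0$,
$$N(1)\ge N(1)-N(1/2)=\sum_i\frac{\gamma_i}{(1+\gamma_i)(2+\gamma_i)}\ge\frac\Lambda6+\frac13\sum_{i\in\mathcal H}\frac1{1+\gamma_i}.$$
Hence $\Lambda\le6N(1)$ and $|\mathcal H|-k\le N(1)+\sum_{i\in\mathcal H}(1+\gamma_i)^{-1}\le4N(1)$. By (8) and $\sum_i\ell_i=k$,
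$$J\le\Lambda+\sum_{i\in\mathcal H}(1-\ell_i)\le10N(1)+\sum_{i\notin\mathcal H}\ell_i.\tag{23}$$

Put $\delta'=e^{-\Psi(1)/2}$. By (11), $\delta'\le\delta s_\delta^{1/4}$ and $\Psi(e)\ge\Psi(1)+N(1)$. By (21) with $u=e$ and Markov's inequality, except with probability $5e^{4e}\delta'$,
$$\lambda_k\ge2+\frac{N(1)}{4e}.\tag{24}$$

For $i\notin\mathcal H$, let $Q_i=g_i^{\mathsf T}(H-\gamma_ig_ig_i^{\mathsf T}+2I)^{-1}g_i$. Under (24) we have $H\succeq(H+2I)/2$, and so $\ell_i\le2\gamma_iQ_i$.

Lemma 3.5(a) applies to $Q_i$, with user $i$ deleted and $\zeta=2$. The corresponding function $N_\zeta(u)$ is at least $N(u)+u$. So the corresponding $\Psi_\zeta(u)$ is at least $\Psi(1)+u-1$ for $u\ge1$. Therefore
$$\mathbb E(Q_i-2)_+=2\int_1^\infty\Pr[Q_i>2u]\,du\le12\delta'.$$
By Markov's inequality, $\sum_{i\notin\mathcal H}\gamma_i(Q_i-2)_+\le\Lambda$ except with probability $12\delta'$. When this and (24) both hold, $\sum_{i\notin\mathcal H}\ell_i\le6\Lambda$, and (23) gives $J\le46N(1)=O(\lambda_k)$. The total failure probability is $O(\delta s_\delta^{1/4})\le\delta/4$.

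**Conclusion.** Condition on means for which (22) holds and $J=O(\lambda_k)$. Apply Corollary 3.2 with $v=1$ and failure probability $e^{-t^2\lambda_k}$, which is at most $1/e$ by (22). Then $D/\lambda_k\le2t^2$, so $\sin\theta=O(t)=O(\varepsilon_\delta)$. The overall failure probability is at most $3\delta/4+\mathbb Ee^{-t^2\lambda_k}\le\delta$. ∎

## Appendix F. Proof of Theorem 3.6

The sets $\{x\in\Gamma:|\langle x,u\rangle|\ge\sigma/2\}$ form a class of VC dimension $O(k)$. For each such set, count how many of $\mu_1,\dots,\mu_j$ it contains. By symmetrization and the VC bound [Ver18, Section 8.3], the largest deviation of these counts from their means has expectation $O(\sqrt{kj})$.

By the bounded differences inequality, for $j_0\le j\le n$ all counts are at least $qj/2$, except with probability $e^{-q^2j/8}$. Take a union bound over $j=j_0,2j_0,4j_0,\dots$. With probability at least $1-\delta/2$,
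$$\sum_{i\le j}\mu_i\mu_i^{\mathsf T}\succeq\frac{qj\sigma^2}{16}P_\Gamma\qquad\text{for all }j_0\le j\le n.$$

Let $S=\sum_i\min\{\gamma_i,\gamma_{j_0}\}$ and $\gamma_{n+1}=0$. Summation by parts gives
$$\lambda_k\ge\frac q{16}\sum_{j=j_0}^nj(\gamma_j-\gamma_{j+1})=\frac{qS}{16}.$$
By (8), $J\le j_0+S$. We may assume $S\ge d+\log(1/\delta)$, since otherwise the claim is trivial. Then $J/\lambda_k$ is bounded in terms of $q$. Corollary 3.2, with $v=1$ and failure probability $\delta/2$, completes the proof. ∎

## Appendix G. Proof of Theorem 3.7

We may assume $0<t\le1/240$. Write $\mu_i=\sigma Ug_i$, and define $\mathcal H$ and $\Lambda$ as in Appendix E. Let $\mathcal G=(g_i)_{i\in\mathcal H}$, and put
$$\bar H=\sum_{i\in\mathcal H}\gamma_ig_ig_i^{\mathsf T}+\Lambda I=E\operatorname{diag}(\bar\lambda_1,\dots,\bar\lambda_k)E^{\mathsf T},$$
where $E$ is orthogonal and $\bar\lambda_1\ge\dots\ge\bar\lambda_k$. Almost surely $\bar\lambda_k>0$.

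**Step 1: a family of subspaces.** For $T\in\mathbb R^{(d-k)\times k}$, let $\binom IT=U_TR_T$ be the QR factorization with positive diagonal. If $\|T\|,\|T'\|\le1$, then
$$\sin\angle(U_T,U_{T'})=\big\|(I+T'T'^{\mathsf T})^{-1/2}(T-T')(I+T^{\mathsf T}T)^{-1/2}\big\|\ge\tfrac12\|T-T'\|.\tag{25}$$

We also have $\|U_T-U_{T'}\|_F\le\sqrt2\,\|T-T'\|_F$. To prove this, differentiate along a segment to get
$$F:=\binom0{\dot T}R_T^{-1}=\dot U_T+U_T\dot R_TR_T^{-1}.$$
The matrices $F$ and $\dot U_T$ have the same component orthogonal to the range of $U_T$. The matrix $U_T^{\mathsf T}\dot U_T$ is skew-symmetric and has the same strictly lower triangular part as $U_T^{\mathsf T}F$. Hence $\|\dot U_T\|_F\le\sqrt2\|F\|_F\le\sqrt2\|\dot T\|_F$, where we used $\|R_T^{-1}\|\le1$.

Given $\mathcal G$, draw $T$ from any distribution. Draw an independent Haar orthogonal matrix $O\in\mathbb R^{d\times d}$, and set $U=OU_TE^{\mathsf T}$. Then $U$ is Haar distributed and independent of all the $g_i$, so this construction realizes the model of the theorem. A random rotation is used for the same purpose in [DFHT22].

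Condition on $\mathcal G$ and $O$, and let $\mathbb P_T$ be the law of the data given $T$. Users are independent under $\mathbb P_T$. Let $U$ and $U'$ correspond to $T$ and $T'$. We bound the contribution of each user to $D_{\rm kl}(\mathbb P_T\|\mathbb P_{T'})$.

* If $i\in\mathcal H$, then $a_i\le2\gamma_i$, and the contribution is $\frac{a_i}2\|(U-U')g_i\|^2\le\gamma_i\|(U-U')g_i\|^2$.
* If $i\notin\mathcal H$, the sample mean is sufficient and has law $N(0,\sigma^2UU^{\mathsf T}+\eta_i^2I/m_i)$. By the Gaussian divergence formula [DFHT22, Lemma 3.8], the contribution is $\frac{\gamma_i}4\|UU^{\mathsf T}-U'U'^{\mathsf T}\|_F^2\le\gamma_i\|U-U'\|_F^2$.

The total is at most
$$\operatorname{tr}\big((U-U')\bar H(U-U')^{\mathsf T}\big)=\sum_l\bar\lambda_l\|(U_T-U_{T'})e_l\|^2.$$
If $T$ and $T'$ differ only in column $j$, then the first $j-1$ columns of $U_T$ and $U_{T'}$ agree. In that case
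$$D_{\rm kl}(\mathbb P_T\|\mathbb P_{T'})\le2\bar\lambda_j\|T-T'\|_F^2.\tag{26}$$

**Step 2: conditional lower bounds.** Let $\phi=\Pr[\sin\theta>t\mid\mathcal G]$, so that $\mathbb E\phi\le\delta$. This quantity does not depend on the distribution chosen for $T$.

First let $T$ be uniform on $\{0,\,5t\,e_1e_k^{\mathsf T}\}$. By (25), the two subspaces are more than $2t$ apart. The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-D_{\rm kl}}$. With (26) this gives
$$\phi\ge\tfrac14e^{-50\bar\lambda_kt^2}.\tag{27}$$

Next we show that, for an absolute constant $c_2>0$,
$$t^2\le c_2\Big(\operatorname{tr}\bar H^{-1}+\frac{d-k}{\bar\lambda_k}\Big)\quad\Longrightarrow\quad\phi\ge0.9.\tag{28}$$
Give position $(a,j)$ of $T$ the weight $1/\bar\lambda_j$. Let $\mathcal S$ be the first row or the last column, whichever has the larger total weight $W$. Then $W$ is at least half of the sum in parentheses in (28). Put $h=6t/\sqrt W$, so that $h\le1/1600$ when $c_2$ is small.

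For $(a,j)\in\mathcal S$, let $T_{aj}=hB_{aj}/\sqrt{\bar\lambda_j}$, where the $B_{aj}$ are independent and uniform on $\{1,\dots,40\}$. Set all other entries to zero. The spectral and Frobenius norms agree on matrices supported on $\mathcal S$, and $\|T\|\le240t\le1$.

Let $\hat T$ be the member of this family whose subspace is closest to the estimate. By (26) and Pinsker's inequality, changing one $B_{aj}$ moves $\mathbb P_T$ by at most $40h$ in total variation. Hence
$$\Pr[\hat T_{aj}=T_{aj}]\le\frac1{40}+40h\le\frac1{20}\qquad\text{for }(a,j)\in\mathcal S.$$
By Markov's inequality, the correctly recovered positions have total weight at least $W/2$ with probability at most $0.1$.

On the other hand, if $\sin\theta\le t$, then $\|\hat T-T\|_F\le4t$ by (25). The incorrect positions then have total weight at most $16t^2/h^2<W/2$. This proves (28).

Let $\bar Q=g_0^{\mathsf T}\bar H^{-1}g_0$ for an independent standard Gaussian vector $g_0$. We claim that, for a large absolute constant $C_2$,
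$$\phi\ge0.9\Pr[\bar Q>C_2t^2\mid\mathcal G].\tag{29}$$
This is immediate under the hypothesis of (28). Otherwise $\operatorname{tr}\bar H^{-1}\le t^2/c_2$ and $\bar\lambda_kt^2\ge c_2$. Then (9) with $\beta=\bar\lambda_k/4$ gives
$$\Pr[\bar Q>C_2t^2\mid\mathcal G]\le\exp\Big(-\bar\lambda_kt^2\Big(\frac{C_2}4-\frac1{2c_2}\Big)\Big)\le\tfrac14e^{-50\bar\lambda_kt^2},$$
and (29) follows from (27).

**Step 3: the first term of $\varepsilon_\delta^2$.** Lemma 3.5 applies to $\bar Q$, with the users in $\mathcal H$ and $\zeta=\Lambda$. Call the associated functions $\bar N$ and $\bar\Psi$. We have $\bar N\ge N$ everywhere, and $\bar N(u)\le N(2u)$ for $u\le1/2$.

Put $s=\min\{1,s_\delta\}$. Then $\bar\Psi(s/2)\le\Psi(s)\le2\log(1/\delta)$, and Lemma 3.5(b) gives
$$\Pr[\bar Q>c_0s/2]\ge1.8\,\delta.\tag{30}$$
If $C_2t^2\le c_0s/2$, then (29) would give $\mathbb E\phi\ge1.62\,\delta$, a contradiction. Hence
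$$t^2\ge c\min\{1,s_\delta\}.\tag{31}$$
This proves the theorem when $s_\delta\ge1$. From now on $s=s_\delta<1$.

**Step 4: the second term.** Put $b=c_0/16$ and $\zeta=C_3\nu_\delta/s$, where $C_3$ is a large absolute constant. Using (11) twice and then Lemma A.2,
$$\begin{aligned}\Psi_\zeta(2bs)&\ge\Psi(bs)+\big(N(bs)+\zeta bs\big)\log2\\&\ge\Psi(s)-\nu_\delta\log(1/b)+\nu_\delta\big(C_3b-2/b\big)\log2\\&\ge2\log(1/\delta)+4.\end{aligned}$$
Let $Q'=g_0^{\mathsf T}(\bar H+\zeta I)^{-1}g_0$. Since $\bar N\ge N$, Lemma 3.5(a) gives
$$\Pr[Q'>c_0s/4]\le3e^{-\Psi_\zeta(2bs)/2}\le3e^{-2}\delta\le0.6\,\delta.$$
If $\bar\lambda_k>\zeta$, then $\bar Q\le2Q'$. Comparing with (30), we obtain $\Pr[\bar\lambda_k\le\zeta]\ge1.2\,\delta$.

If $t^2\le c_2(d-k)/\zeta$, then (28) would give $\mathbb E\phi\ge1.08\,\delta$, again a contradiction. Hence $t^2\ge c\,(d-k)s_\delta/\nu_\delta$. Together with (31), this yields $t\ge c\,\varepsilon_\delta$. ∎
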